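# GLOBAL CONVERGENCE AND DIVERGENCE OF THE FISCHER–BURMEISTER TRUST REGION METHOD FOR MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for descent methods on the Fischer–Burmeister merit function describe the accumulation points of the iterates. They do not guarantee that one exists, even for a linear program. For the trust region method of Jiang, Fukushima, Qi, and Sun, we show that the outcome depends on the norm defining the trust region. In the graph norm, the method drives the distance to the solution set to zero, R-linearly and from every starting point, on every solvable monotone linear complementarity problem. On an unsolvable one, its normalized iterates approach the set of Farkas certificates. No regularization, strict feasibility, boundedness, or nondegeneracy is needed. The theorem extends to generalized complementarity problems with bounded Lipschitz Jacobians that are affine and skew along a subspace and strongly monotone across it. In the Euclidean and $l_\infty$ norms, the method diverges from an open set of starting points on a strictly feasible linear program with two variables, two constraints, and a unique nondegenerate solution. Analogous convergence and divergence results hold for a standard line search semismooth Newton method.

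**Key words.** generalized complementarity problem, Fischer–Burmeister function, trust region method, stationary sequence, global convergence, infeasibility certificate

**AMS subject classifications.** 90C33, 65K10

## 1. Introduction.

Given continuously differentiable maps $F,G:\Re^n\to\Re^n$, the generalized complementarity problem (GCP) asks for a point $x$ with

$$F(x)\ge 0,\qquad G(x)\ge 0,\qquad F(x)^TG(x)=0. \tag{1.1}$$

We denote its solution set by $S$. The choice $G(x)=x$, $F(x)=Mx+q$ gives the linear complementarity problem (LCP), which is monotone when $M$ is positive semidefinite, though not necessarily symmetric. The optimality conditions of every linear or convex quadratic program can be written as a monotone LCP.

A standard approach is to minimize the merit function $\Phi$ built from the Fischer–Burmeister function [7]. For monotone complementarity problems every stationary point of $\Phi$ is a solution [6, 10, 14], and hence so is every accumulation point of the usual descent methods [4, 8, 12, 13]. An accumulation point is normally secured by assuming that $\Phi$ has bounded level sets, which for the LCP requires an $R_0$-matrix [21]. This excludes every linear program. Indeed, $M$ is then skew-symmetric, so Tucker's theorem [22] gives $e\neq0$ with $e\ge0$ and $Me\ge0$, and $\Phi$ is bounded on the ray through $e$.

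Jiang, Fukushima, Qi, and Sun [13, Theorem 5.5] considered unbounded iterates of their trust region method. For bounded Jacobians they proved that $\nabla\Phi$ tends to zero along a subsequence, and they noted that such a subsequence need not minimize $\Phi$. Conditions under which all stationary sequences are minimizing are studied in [9]. Later work avoided the difficulty by changing the function or the problem. A penalized merit function has bounded level sets for strictly feasible monotone problems [3]. Tikhonov regularization [5] and proximal schemes [15, 20] solve a sequence of better behaved problems. In particular, FBstab [15] solves any solvable convex quadratic program and certifies infeasibility otherwise, using an outer proximal loop and the technique of [1]. To our knowledge, it has remained undecided whether descent on $\Phi$ itself solves every solvable monotone LCP, or even every solvable linear program.

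In this paper we answer this question for the algorithm of [13]. That algorithm permits any fixed norm in the trust region, and the answer depends on the choice.

1. With the graph norm $(\|s\|^2+\|Ms\|^2)^{1/2}$, the answer is yes. From every starting point, $\operatorname{dist}(x^k,S)\to0$ R-linearly if $S\ne\emptyset$. If $S=\emptyset$, the normalized iterates approach the set of Farkas certificates (Theorems 5.2 and 6.2). This holds for all GCPs satisfying Assumption A below, which covers a class of nonlinear problems as well.
2. With the Euclidean norm, or the $l_\infty$ norm used in the experiments of [13], the answer is no. The method can fail on a well-posed linear program in two variables, for every choice of its parameters (Theorem 7.1). An example of similar purpose for interior point methods is given in [23].

The first result is not a property of $\Phi$ alone, since the example in the second has stationary sequences that are not minimizing. We show that along such sequences $\Phi$ retains a slope of order at least $\|x\|^{-2}$ in one fixed direction. In the graph norm, this slope moves a certain linear function of the iterates by an unbounded amount, which is possible only if the problem is infeasible.

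Sections 2 and 3 contain the assumptions and the algorithm. Section 4 describes the stationary sequences of $\Phi$. Global convergence is proved in section 5 and its rate in section 6. Section 7 gives the counterexample. Section 8 treats the line search method of [4], and section 9 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $F'(x)$ is the Jacobian of $F$, and $\operatorname{supp}u=\{i\mid u_i\neq0\}$. The letter $c$ denotes positive constants that may change from line to line and never depend on the iteration index.

## 2. Reformulation and preliminaries.

Put $\phi(a,b):=\sqrt{a^2+b^2}-a-b$ and

$$H_i(x):=\phi(F_i(x),G_i(x)),\qquad \Phi(x):=\tfrac12\|H(x)\|^2,\qquad r_i(x):=\sqrt{F_i(x)^2+G_i(x)^2}.$$

Then $S$ is the zero set of $H$. We recall from [13, section 2] that $\Phi$ is continuously differentiable. Moreover, every element $V$ of the generalized Jacobian $\partial H(x)\supseteq\partial_BH(x)$ satisfies $\nabla\Phi(x)=V^TH(x)$ and has the form

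$$V=D^FF'(x)+D^GG'(x),\qquad D^F=\operatorname{diag}(\xi_i-1),\quad D^G=\operatorname{diag}(\eta_i-1), \tag{2.1}$$

where $\xi_i^2+\eta_i^2\le1$ and $r_i(x)(\xi_i,\eta_i)=(F_i(x),G_i(x))$.

**LEMMA 2.1.** *Let $r=\sqrt{a^2+b^2}$, $\phi=\phi(a,b)$, $\xi^2+\eta^2\le1$, and $r(\xi,\eta)=(a,b)$.*

(a) *The difference $\phi(a',b')-(\xi-1)a'-(\eta-1)b'$ is nonnegative and vanishes at $(a',b')=(a,b)$. If $r>0$, it is at most $\|(a',b')-(a,b)\|^2/(2r)$.*

(b) *We have $(a+\phi)(b+\phi)=\phi^2/2$, with both factors nonnegative. Hence $-\phi\le\min\{a,b\}\le2|\phi|$.*

(c) *If $r>0$, then $\min\{1-\xi,1-\eta\}\ge\phi^2/(4r^2)$.*

*Proof.* With $w=(a,b)$, $w'=(a',b')$, and $u=(\xi,\eta)$, the difference in (a) is $\|w'\|-u^Tw'$. For $r>0$ we have $\|w'-w\|^2=\|w'\|^2+r^2-2ru^Tw'\ge2r(\|w'\|-u^Tw')$. This gives (a). The factors in (b) are $r-b$ and $r-a$, and the identity follows by expansion. It can be rewritten as $r^2(1-\xi)(1-\eta)=\phi^2/2$, which gives (c) because $1-\xi$ and $1-\eta$ are at most $2$. ∎

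Let $A:=F'(0)$ and $B:=G'(0)$. The following assumption is in force for the rest of the paper.

**ASSUMPTION A.** *The Jacobians $F'$ and $G'$ are bounded and Lipschitz continuous on $\Re^n$. There are a subspace $N$ and a number $\mu>0$ such that, with $P$ the orthogonal projector onto $N^\perp$, the following hold for all $x,y\in\Re^n$ and $d\in N$:*

(A1) $(F(x)-F(y))^T(G(x)-G(y))\ge\mu\|P(x-y)\|^2$;

(A2) $F(x+d)=F(x)+Ad$, $\;G(x+d)=G(x)+Bd$, *and* $(Ad)^TBd=0$;

(A3) $Ad=Bd=0$ *only if* $d=0$.

There are two main examples.

- Every affine GCP with $A^TB$ positive semidefinite and $A+B$ nonsingular qualifies, with $N=\ker(A^TB+B^TA)$. This includes every monotone LCP.
- So does $G(x)=x$, $F(x)=Mx+q+L^TE(Lx)$, where $M$ is positive semidefinite, $L$ is any matrix, and $E$ is strongly monotone with a bounded Lipschitz Jacobian. Here $N=\ker(M+M^T)\cap\ker L$. This structure occurs in traffic equilibrium [2] and in linearly constrained convex programming.

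Differentiating (A1) and (A2) gives

$$(F'(x)s)^TG'(x)s\ge\mu\|Ps\|^2\quad(s\in\Re^n),\qquad F'(x)d=Ad,\quad G'(x)d=Bd\quad(d\in N). \tag{2.2}$$

Any pair of matrices $(\bar A,\bar B)$ that satisfies (2.2) in place of $(F'(x),G'(x))$ has a nonsingular sum. Indeed, $\bar As=-\bar Bs$ forces $Ps=0$ and $As=Bs=0$, so $s=0$. In particular, $A+B$ is nonsingular.

Define

$$\kappa(x):=-(Ax)^TG(0)-(Bx)^TF(0),\qquad Z:=\{e\in N\mid Ae\ge0,\ Be\ge0,\ \kappa(e)=1\}.$$

For $d\in N$, the left side of (A1) at the points $x+td$ and $0$ is affine in $t\in\Re$ and nonnegative. Its slope therefore vanishes:

$$(Ad)^TG(x)+(Bd)^TF(x)=-\kappa(d)\qquad(x\in\Re^n,\ d\in N). \tag{2.3}$$

Thus any $e\in Z$ certifies that the system $F(x)\ge0$, $G(x)\ge0$ is inconsistent. For the LCP, $\kappa(x)=-q^Tx$, and the elements of $Z$ satisfy the Farkas conditions $e\ge0$, $M^Te\le0$, $q^Te=-1$.

We use Hoffman's bound [11] in the following form. For a consistent system of linear equations and inequalities, the distance from a point to the solution set is at most $c$ times the violation at that point, where $c$ depends only on the coefficient matrix. For an inconsistent system, the violation is bounded away from zero, by Farkas' lemma.

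**LEMMA 2.2.** *There is a constant $c$ such that, for all $x,y,s\in\Re^n$ and $V\in\partial H(x)$,*

$$\|Ps\|\le c\|Vs\|,\qquad \|P(x-y)\|\le c\|H(x)-H(y)\|.$$

*Proof.* Let $W=\{(Ad,Bd)\mid d\in N\}$ and $\pi(\sigma,\tau)=\sigma^T\tau$. For the first inequality take $\omega=(\sigma,\tau)=(F'(x)s,G'(x)s)$. For the second take $s=x-y$ and $\omega=(\sigma,\tau)=(F(x)-F(y),G(x)-G(y))$. In both cases, Assumption A, (2.2), and (2.3) with its derivative give

$$\operatorname{dist}(\omega,W)\le c\|Ps\|,\qquad \pi(\omega)\ge\mu\|Ps\|^2,\qquad \pi(\omega-w)=\pi(\omega)\quad(w\in W).$$

In both cases the vector on the right side of the claimed inequality is $D^F\sigma+D^G\tau$, with diagonal matrices formed as in (2.1) from points $(\xi_i,\eta_i)$ of the unit disc. In the second case this follows from $\|w\|-\|w'\|=u^T(w-w')$, where $u=(w+w')/(\|w\|+\|w'\|)$, or $u=0$ if $w=w'=0$. Let $\varepsilon=\|D^F\sigma+D^G\tau\|$.

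Subtract $(D^F_i\sigma_i+D^G_i\tau_i)/(D^F_i+D^G_i)$ from both $\sigma_i$ and $\tau_i$. Since $|D^F_i+D^G_i|\ge2-\sqrt2$, the result $\tilde\omega=(\tilde\sigma,\tilde\tau)$ is within $c\varepsilon$ of $\omega$. It satisfies $D^F_i\tilde\sigma_i+D^G_i\tilde\tau_i=0$, and so $\tilde\sigma_i\tilde\tau_i\le0$ for all $i$. Hence $\tilde\omega$ lies in one of the finitely many closed orthants $O$ on which $\pi\le0$.

Hoffman's bound, applied at the origin, gives $\hat\omega\in O\cap(\tilde\omega+W)$ with $\|\hat\omega\|\le c\operatorname{dist}(\tilde\omega,W)\le c(\|Ps\|+\varepsilon)$. Therefore

$$\mu\|Ps\|^2\le\pi(\omega)=\pi(\hat\omega+\omega-\tilde\omega)\le c\varepsilon(\|Ps\|+\varepsilon),$$

which yields $\|Ps\|\le c\varepsilon$. ∎

## 3. Algorithm.

We restate the method of [13], writing $\|\cdot\|_T$ for the trust region norm.

**ALGORITHM.**

*Step 0.* Fix $0<\alpha_1<\alpha_2<1<\alpha_3<\alpha_4$, $\alpha\in[\alpha_3,\alpha_4]$, $0<\rho_1<\rho_2<1$, $\Delta_{\min}>0$, $\Delta_1>0$, and $x^1\in\Re^n$. Put $k:=1$.

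*Step 1.* Stop if $\nabla\Phi(x^k)=0$. Otherwise pick $V_k\in\partial_BH(x^k)$ and put $\Delta:=\max\{\Delta_{\min},\Delta_k\}$.

*Step 2.* Find any minimizer $s$ of $\|H(x^k)+V_ks\|$ subject to $\|s\|_T\le\Delta$. Put

$$\mathrm{pred}:=\Phi(x^k)-\tfrac12\|H(x^k)+V_ks\|^2,\qquad \mathrm{ared}:=\Phi(x^k)-\Phi(x^k+s).$$

*Step 3.* If $\mathrm{ared}<\rho_1\mathrm{pred}$, replace $\Delta$ by a number in $[\alpha_1\Delta,\alpha_2\Delta)$ and go to Step 2. Otherwise put $s^k:=s$, $x^{k+1}:=x^k+s$, and $\delta_k:=\Delta$. Put $\Delta_{k+1}:=\alpha\Delta$ if $\mathrm{ared}\ge\rho_2\mathrm{pred}$, and $\Delta_{k+1}:=\Delta$ if not. Increase $k$ by one and go to Step 1.

**DEFINITION 3.1.** *A symmetric positive definite matrix $Q$, and the norm $(s^TQs)^{1/2}$, are called adapted if*

$$d^TQd=\|Ad\|^2+\|Bd\|^2\qquad(d\in N).$$

*Remarks.* (i) The *graph norm*, given by $Q=A^TA+B^TB$, is adapted. Forming it requires no knowledge of $N$, and by (2.2) the Jacobians may be taken at any one point. For the LCP, $Q=I+M^TM$.

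(ii) The matrix $(A+B)^T(A+B)$ is also adapted. For the LCP, it corresponds to the Euclidean norm in Minty's variable $x+Mx$ [17].

(iii) For a monotone LCP with symmetric $M$, the Euclidean norm is adapted, because $M$ vanishes on $N$.

**PROPOSITION 3.2.** *For any norm $\|\cdot\|_T$, the algorithm is well defined and*

$$\Phi(x^k)-\Phi(x^{k+1})\ge c\|\nabla\Phi(x^k)\|^2. \tag{3.1}$$

*If $\|s\|_T^2=s^TQs$, then there are $\lambda_k\ge0$ such that, with $m^k:=H(x^k)+V_ks^k$,*

$$\lambda_kQs^k=-V_k^Tm^k,\qquad \sum_k\big(\|V_ks^k\|^2+\lambda_k\|s^k\|^2\big)<\infty. \tag{3.2}$$

*Proof.* The function $\phi^2$ is smooth away from the origin and positively homogeneous of degree two, so its gradient is Lipschitz continuous. Also, $H$ is bounded within unit distance of the level set $\{\Phi\le\Phi(x^1)\}$. Hence, for $x$ in that level set and $\|s\|\le1$,

$$|\Phi(x+s)-\Phi(x)-\nabla\Phi(x)^Ts|\le c\|s\|^2. \tag{3.3}$$

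The matrices $V_k$ and the numbers $g_k=\|\nabla\Phi(x^k)\|$ are bounded. Comparison with the best step along $-\nabla\Phi(x^k)$ gives $\mathrm{pred}\ge cg_k\min\{\Delta,g_k\}$ [13, Lemma 5.1]. By (3.3), $|\mathrm{ared}-\mathrm{pred}|\le c\Delta^2$ for small $\Delta$. So there is $c_1>0$ such that the step is accepted whenever $\Delta\le c_1g_k$. It follows that $\delta_k\ge\min\{\Delta_{\min},\alpha_1c_1g_k\}\ge cg_k$, which proves (3.1).

The equation in (3.2) is the optimality condition for Step 2. It gives $\mathrm{pred}=\frac12\|V_ks^k\|^2+\lambda_k(s^k)^TQs^k$ for the accepted step, and the sum of these quantities is at most $\Phi(x^1)/\rho_1$. ∎

## 4. Stationary sequences.

For index sets $\mathcal I$ and $\mathcal J$, let

$$N_{\mathcal I\mathcal J}:=\{e\in N\mid\operatorname{supp}Ae\subseteq\mathcal I,\ \operatorname{supp}Be\subseteq\mathcal J\}.$$

The first two lemmas concern arbitrary sequences.

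**LEMMA 4.1.** *Suppose that $H(x^k)\to p$, that $F_i(x^k)\to+\infty$ for $i\in\mathcal I$, and that $G_i(x^k)\to+\infty$ for $i\in\mathcal J$. Then $\kappa(e)=p^T(A+B)e$ for all $e\in N_{\mathcal I\mathcal J}$.*

*Proof.* By Lemma 2.1(b), $G_i(x^k)\to-p_i$ for $i\in\mathcal I$ and $F_i(x^k)\to-p_i$ for $i\in\mathcal J$. Pass to the limit in (2.3). ∎

**LEMMA 4.2.** *Suppose that $H(x^k)\to p$ and $\nabla\Phi(x^k)\to0$. Let $d:=(A+B)^{-1}p$, $\mathcal I:=\operatorname{supp}Ad$, and $\mathcal J:=\operatorname{supp}Bd$. Then $d\in N$, the sets $\mathcal I$ and $\mathcal J$ are disjoint, and*

$$F_i(x^k)\to+\infty\quad(i\in\mathcal I),\qquad G_i(x^k)\to+\infty\quad(i\in\mathcal J). \tag{4.1}$$

*At most $3^n$ vectors $p$ arise in this way. Every stationary point of $\Phi$ solves the GCP.*

*Proof.* Consider any subsequence along which $F'(x^k)$, $G'(x^k)$, and the numbers $\xi_i,\eta_i$ of (2.1) converge, with limits $\bar A,\bar B,\bar\xi_i,\bar\eta_i$. The pair $(\bar A,\bar B)$ satisfies (2.2). Put $u_i=(1-\bar\eta_i)p_i$ and $v_i=(1-\bar\xi_i)p_i$. Then $u_iv_i\ge0$, and $\nabla\Phi(x^k)\to0$ gives $\bar A^Tv+\bar B^Tu=0$.

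Let $\bar d$ solve $(\bar A+\bar B)\bar d=u+v$, and put $w=\bar A\bar d-u=v-\bar B\bar d$. Then

$$-\|w\|^2=(\bar A\bar d-u)^T(\bar B\bar d-v)=(\bar A\bar d)^T\bar B\bar d+u^Tv\ge\mu\|P\bar d\|^2+u^Tv.$$

Hence $\bar d\in N$, $A\bar d=u$, $B\bar d=v$, and $u_iv_i=0$ for all $i$.

Suppose $p_i\neq0$. Since $(\bar\xi_i,\bar\eta_i)$ lies in the unit disc, there are two possibilities: $(\bar\xi_i,\bar\eta_i)=(1,0)$ and $(u_i,v_i)=(p_i,0)$, or $(\bar\xi_i,\bar\eta_i)=(0,1)$ and $(u_i,v_i)=(0,p_i)$. Thus $u+v=p$ and $\bar d=d$, whichever subsequence was taken.

Consequently, for $i\in\mathcal I$ we have $(\xi_i,\eta_i)\to(1,0)$ along the whole sequence. As $H_i=r_i(1-\xi_i-\eta_i)$ tends to $p_i\ne0$, we obtain $r_i\to\infty$ and $F_i=r_i\xi_i\to+\infty$. The case $i\in\mathcal J$ is symmetric.

Suppose that $p=(A+B)d$ and $p'=(A+B)d'$ arise with the same pair $(\mathcal I,\mathcal J)$. Lemma 4.1 with $e=d-d'$ gives $(p-p')^T(p-p')=0$. So each disjoint pair of index sets accounts for at most one $p$. Finally, for a constant sequence (4.1) forces $\mathcal I=\mathcal J=\emptyset$, that is, $p=0$. ∎

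The next lemma is a version of the polyhedral error bound of [16, 19] that also preserves small index pairs.

**LEMMA 4.3.** *Suppose that $\inf\Phi=0$. Then $S$ is nonempty and convex, and there are $c,t_0>0$ with the following property. Whenever $\|H(x)\|\le t\le t_0$, there is $\bar x\in S$ with $\|x-\bar x\|\le ct$ and*

$$F_i(\bar x)=G_i(\bar x)=0\quad\text{for every }i\text{ with }r_i(x)\le t.$$

*Proof.* By Lemma 2.2, $Px^k$ converges along a minimizing sequence of $\Phi$, and its limit $z$ satisfies $\|Px-z\|\le c\|H(x)\|$ for all $x$. In particular, $S\subseteq z+N$. On $z+N$, the maps $F$, $G$, and $F^TG$ are affine by (A2). Hence $S$ is convex.

Given $x$ and $t$, let $\mathcal I=\{i\mid F_i(x)\le2t\}$ and $\mathcal J=\{i\mid G_i(x)\le2t\}$. By Lemma 2.1(b), these sets cover all indices, and $F_i(x),G_i(x)\ge-t$ for all $i$. Consider the linear system

$$\bar x\in z+N,\qquad F(\bar x)\ge0,\quad G(\bar x)\ge0,\qquad F_{\mathcal I}(\bar x)=0,\quad G_{\mathcal J}(\bar x)=0.$$

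Its solutions lie in $S$. The point $z+x-Px$ is within $ct$ of $x$ and violates the system by at most $ct$. There are only finitely many such systems, so this one is consistent if $t_0$ is small enough. Hoffman's bound now supplies $\bar x$. ∎

## 5. Global convergence.

The following proposition is the core of the paper. It is stated so as to apply to line search methods as well.

**PROPOSITION 5.1.** *Let $Q$ be adapted. Let $\{x^k\}$ be a sequence, $s^k=x^{k+1}-x^k$, and $V_k\in\partial H(x^k)$. Suppose that*

(i) *$\Phi(x^k)$ has a finite positive limit, $\nabla\Phi(x^k)\to0$, and $V_ks^k\to0$;*

(ii) *for large $k$, $\lambda_kQs^k=-V_k^Tm^k$, where $\lambda_k\ge0$, $m^k-H(x^k)\to0$, and $\sum_k\lambda_k\|s^k\|^2<\infty$.*

*Then $Z\neq\emptyset$, and*

$$\kappa(x^k)\to+\infty,\qquad \operatorname{dist}\big(x^k/\kappa(x^k),Z\big)=O\big(1/\kappa(x^k)\big). \tag{5.1}$$

*Proof.* We first show that $H(x^k)$ converges. Let $D^F_k,D^G_k$ be the matrices in (2.1) for $V_k$, with associated numbers $\xi_i^k,\eta_i^k$. By (A2), the errors in linearizing $F$ and $G$ along $s^k$ are $O(\|Ps^k\|)$. So Lemma 2.1(a) gives, componentwise,

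$$H(x^{k+1})\ge D^F_kF(x^{k+1})+D^G_kG(x^{k+1})=H(x^k)+V_ks^k+O(\|Ps^k\|).$$

By Lemma 2.2 and (i), the right side is $H(x^k)+o(1)$. Each sequence $\{H_i(x^k)\}$ is bounded and, by Lemma 4.2, has finitely many cluster points. If it had two, it would drop by a fixed amount infinitely often, which has just been excluded. Hence $H(x^k)\to p\ne0$. Let $d$, $\mathcal I$, $\mathcal J$ be as in Lemma 4.2. By (4.1), $\|x^k\|\to\infty$.

Next we show that

$$d^TQx^k\to+\infty. \tag{5.2}$$

By (2.2), $V_kd=D^F_kAd+D^G_kBd$. Therefore

$$\lambda_kd^TQs^k=-(V_kd)^Tm^k=\sum_{i\in\mathcal I}(1-\xi^k_i)p_im^k_i+\sum_{i\in\mathcal J}(1-\eta^k_i)p_im^k_i.$$

For $i\in\mathcal I\cup\mathcal J=\operatorname{supp}p$, both $p_im_i^k$ and $H_i(x^k)^2$ tend to $p_i^2>0$. Also $r_i(x^k)\le c(1+\|x^k\|)$. By Lemma 2.1(c), there is $k_0$ such that

$$\lambda_kd^TQs^k\ge\frac{c}{1+\|x^k\|^2}\qquad(k\ge k_0). \tag{5.3}$$

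In particular, $\lambda_k>0$. Put $t_k:=1+\sum_{j=k_0}^{k-1}1/\lambda_j$. As for the familiar square root bound on gradient trajectories, the Cauchy–Schwarz inequality gives

$$\|x^k-x^{k_0}\|^2\le t_k\sum_{j\ge k_0}\lambda_j\|s^j\|^2.$$

Thus $1+\|x^k\|^2\le ct_k$, and $t_k\to\infty$. Now (5.3) yields

$$d^TQ(x^{k+1}-x^k)\ge c\,\frac{t_{k+1}-t_k}{t_k}\ge c\log\frac{t_{k+1}}{t_k},$$

and summation proves (5.2).

We now pass from (5.2) to $\kappa$. By Lemma 2.2, $Px^k$ is bounded. Put $e^k=x^k-Px^k\in N$. Then $F(x^k)-Ae^k$ and $G(x^k)-Be^k$ are bounded. Since $Q$ is adapted, $e^TQe=\|(A+B)e\|^2$ on $N$, and polarization gives $d^TQe^k=p^T(A+B)e^k$. Hence

$$p^T(A+B)e^k\to+\infty. \tag{5.4}$$

By Lemma 2.1(b), $F(x^k)$ and $G(x^k)$ are bounded below. So any subsequence has a further subsequence along which each $F_i(x^k)$ and each $G_i(x^k)$ is either bounded or tends to $+\infty$. Let $\mathcal I^*$ and $\mathcal J^*$ collect the indices for which $F_i$ and $G_i$, respectively, tend to $+\infty$. Along this subsequence, $(Ae^k)_i$ is bounded for $i\notin\mathcal I^*$ and $(Be^k)_i$ is bounded for $i\notin\mathcal J^*$. Thus $e^k$ stays within a bounded distance of the subspace $N_{\mathcal I^*\mathcal J^*}$.

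On that subspace $\kappa(e)=p^T(A+B)e$, by Lemma 4.1. So (5.4) gives $\kappa(x^k)=\kappa(e^k)+O(1)\to+\infty$ along the subsequence. Since the first subsequence was arbitrary, $\kappa(x^k)\to+\infty$.

Finally, $Px^k$ is bounded, and $Ax^k$ and $Bx^k$ are bounded below. Hence $x^k/\kappa(x^k)$ violates the linear system defining $Z$ by $O(1/\kappa(x^k))$. That system is therefore consistent, and Hoffman's bound gives (5.1). ∎

**THEOREM 5.2.** *Let Assumption A hold and let $\|\cdot\|_T$ be adapted, for example the graph norm. Then, for every starting point and every choice left open in the algorithm, the following hold.*

(a) *If $S\ne\emptyset$, then either the algorithm stops at a solution, or $\Phi(x^k)\to0$ and $\operatorname{dist}(x^k,S)\to0$.*

(b) *If $S=\emptyset$, then the algorithm does not stop, $Z\neq\emptyset$, and (5.1) holds.*

*Proof.* By Lemma 4.2, the algorithm can stop only at a solution. Suppose it does not stop. If $\Phi(x^k)\to0$, then Lemma 4.3 gives $S\neq\emptyset$ and $\operatorname{dist}(x^k,S)\to0$. Otherwise $\Phi(x^k)$ decreases to a positive limit, and Proposition 3.2 verifies the hypotheses of Proposition 5.1. Then (5.1) holds and $Z\ne\emptyset$, so $S=\emptyset$ by (2.3). ∎

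## 6. Rate of convergence.

A linear rate follows from a gradient inequality that requires neither isolated solutions nor strict complementarity.

**LEMMA 6.1.** *If $S\neq\emptyset$, there are $c,\varepsilon>0$ such that $\|\nabla\Phi(x)\|\ge c\|H(x)\|$ whenever $\|H(x)\|\le\varepsilon$.*

*Proof.* Let $h=\|H(x)\|>0$ and $V\in\partial H(x)$. For a number $\Lambda>1$ to be chosen, put $\theta_0=1$ and $\theta_{j+1}=\Lambda\theta_j^2$. At least one of the $n+1$ disjoint intervals $(\theta_jh,\theta_{j+1}h]$, $0\le j\le n$, contains none of the numbers $r_i(x)$. Fix such a $j$. For small $h$, Lemma 4.3 applies with $t=\theta_jh$ and gives a point $\bar x\in S$.

By Lemma 2.1(a), $H(x)=D^FF(x)+D^GG(x)$. Since the Jacobians are Lipschitz continuous,

$$H(x)+V(\bar x-x)=D^FF(\bar x)+D^GG(\bar x)+O(t^2).$$

The $i$th component of $D^FF(\bar x)+D^GG(\bar x)$ is zero if $r_i(x)\le t$. Otherwise $r_i(x)>\theta_{j+1}h$, and Lemma 2.1(a), with $H_i(\bar x)=0$, bounds its absolute value by $ct^2/(\theta_{j+1}h)=ch/\Lambda$. Therefore

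$$\|H(x)+V(\bar x-x)\|\le ch/\Lambda+c\theta_n^2h^2,$$

where $c$ does not depend on $\Lambda$. Choose $\Lambda$ large, and then $\varepsilon$ small, so that the right side is at most $h/2$. Then

$$\nabla\Phi(x)^T(x-\bar x)=h^2-H(x)^T\big(H(x)+V(\bar x-x)\big)\ge h^2/2.$$

Since $\|x-\bar x\|\le c\theta_nh$, the claim follows. ∎

Recall that $H$ is BD-regular at $x$ if every matrix in $\partial_BH(x)$ is nonsingular.

**THEOREM 6.2.** *Under the hypotheses of Theorem 5.2, suppose that $S\neq\emptyset$ and that the algorithm does not stop. Then $\Phi(x^k)\to0$ Q-linearly and $\operatorname{dist}(x^k,S)\to0$ R-linearly. If $H$ is BD-regular at some $x^*\in S$, then $S=\{x^*\}$ and $x^k\to x^*$ Q-quadratically.*

*Proof.* By Theorem 5.2, Lemma 6.1, and (3.1), $\Phi(x^k)-\Phi(x^{k+1})\ge c\Phi(x^k)$ for large $k$. Lemma 4.3 gives $\operatorname{dist}(x^k,S)\le c\|H(x^k)\|$ for large $k$. This proves the first assertion.

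A BD-regular zero of a semismooth map is isolated [18], and $S$ is convex. Hence $S=\{x^*\}$ and $x^k\to x^*$. By [13, Theorem 6.5], the algorithm converges Q-quadratically when the Jacobians are Lipschitz continuous and it has a BD-regular accumulation point. ∎

*Remark.* The linear rate cannot be improved under these hypotheses. Take $n=2$, $F\equiv0$, and $G(x)=x$, so that the graph norm is Euclidean. Fix $\theta\in(0,1)$ with $1-\theta^2\ge\rho_1$. At $x=(-t,0)$ with $t>0$ small, the choices $V=\operatorname{diag}(-2,0)$ and $s=(t,-\theta t)$ are allowed, and the step is accepted. It leads to $(0,-\theta t)$, where the construction can be repeated.

## 7. Divergence in the standard norms.

Consider the linear program

$$\min\ 198v_1+601v_2\quad\text{s.t.}\quad 10v_1+10v_2\ge10,\quad 30v_1+70v_2\ge10,\quad v\ge0. \tag{7.1}$$

Its optimality conditions form the monotone LCP in $x=(v,y)\in\Re^2\times\Re^2$ with $G(x)=x$ and

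$$F(x)=\begin{pmatrix}f-C^Ty\\ Cv-b\end{pmatrix},\qquad C=\begin{pmatrix}10&10\\30&70\end{pmatrix},\quad f=\begin{pmatrix}198\\601\end{pmatrix},\quad b=\begin{pmatrix}10\\10\end{pmatrix}.$$

The point $(1,1,1,1)$ is strictly feasible. The point $x^*=(1,0,19.8,0)$ has $F(x^*)=(0,403,0,20)$, so it is a strictly complementary solution. The rows of $H'(x^*)$ are $(0,0,10,30)$, $(0,-1,0,0)$, $(-10,-10,0,0)$, and $(0,0,0,-1)$, which are linearly independent. By Theorem 6.2, $x^*$ is the only solution, and in the graph norm the algorithm converges to it finitely or Q-quadratically from every starting point.

To analyze other norms, define the affine map $H_0(y):=-(f-C^Ty,\ y)$ and put

$$p:=H_0(-10,10)=(2,-1,10,-10).$$

Since $C(2,-1)^T=(10,-10)^T$, the vector $p$ is orthogonal to the range of $H_0'$. Hence

$$\|H_0(y)\|^2=205+\|H_0(y)-p\|^2. \tag{7.2}$$

Let $\mathcal K:=\{v\mid v_2\le v_1\le3v_2\}$, a convex cone in the nonnegative quadrant. Write $|v|:=v_1+v_2$, and define the closed set

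$$\Omega:=\{(v,y)\mid v\in\mathcal K,\ |v|\ge R,\ \|H(v,y)\|^2\le205+\varepsilon^2\}.$$

**THEOREM 7.1.** *Apply the algorithm to the LCP of (7.1), with $\|\cdot\|_T$ the $l_\nu$ norm for some $2\le\nu\le\infty$ and with any parameters in Step 0. There are $\varepsilon,R>0$ such that $\Omega$ has nonempty interior and, for every $x^1\in\Omega$, the algorithm generates an infinite sequence in $\Omega$. Along this sequence, the objective $f^Tv^k$ increases to $+\infty$ and $H(x^k)\to p\ne0$.*

The proof rests on the following description of the steps.

**LEMMA 7.2.** *Let $\Lambda\ge1$. If $\varepsilon>0$ is small enough and $R$ is large enough (depending on $\varepsilon$ and $\Lambda$), then $\Omega$ has nonempty interior and the following holds. Let $x\in\Omega$, $V=H'(x)=(V_v,V_y)$, $s=(s_v,s_y)$, and $m=H(x)+Vs$. If $\|s\|\le\Lambda|v|$ and $\|m\|\le\|H(x)\|$, then*

$$\|s_y\|\le c,\qquad \|m-p\|\le2\varepsilon,\qquad -V_v^Tm\in\operatorname{int}\mathcal K,$$

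*where $c$ does not depend on $R$.*

*Proof.* Take $\varepsilon\le1$. On $\Omega$, the quantities $G_1,G_2,F_3,F_4$ are positive and of exact order $|v|$. By Lemma 2.1(b), their partners $F_1,F_2,G_3,G_4$ are uniformly bounded. For $a\to+\infty$ and bounded $b$,

$$\phi(a,b)=-b+O(a^{-1}),\qquad \frac{\partial\phi}{\partial b}=-1+O(a^{-1}),\qquad \frac{\partial\phi}{\partial a}=-\frac{b^2}{2a^2}\big(1+O(a^{-2})\big). \tag{7.3}$$

Since $\phi$ is symmetric, this gives

$$H(x)=H_0(y)+O(|v|^{-1}),\qquad V_y=H_0'+O(|v|^{-1}),\qquad V_v=O(|v|^{-2}).$$

The first of these estimates also holds at $y=(-10,10)$ for all large $v\in\mathcal K$. So such points with $v\in\operatorname{int}\mathcal K$ and $|v|$ sufficiently large are interior to $\Omega$.

We have $V_vs_v=O(|v|^{-1})$, and $H_0'$ has full column rank. As $m$ is bounded, so is $s_y$, and therefore $m=H_0(y+s_y)+O(|v|^{-1})$. By (7.2), both $\|m-p\|$ and $\|H_0(y)-p\|$ are at most $2\varepsilon$ when $R$ is large.

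Let $t=v_1/|v|\in[\frac12,\frac34]$, so that $Cv=10|v|\,(1,\ 7-4t)$. Up to an error $O(\varepsilon+1/R)$, the vector $m$ equals $p$ and $(F_1,F_2,G_3,G_4)$ equals $-p$. The last formula in (7.3) then gives $-2|v|^2V_v^Tm=\gamma(t)+O(\varepsilon+1/R)$, where

$$\gamma_1(t)=\frac8{t^2}+100-\frac{300}{(7-4t)^2},\qquad \gamma_2(t)=-\frac1{(1-t)^2}+100-\frac{700}{(7-4t)^2}.$$

Both functions decrease on $[\frac12,\frac34]$. Their values at the endpoints show that

$$95<\gamma_1(t)\le120,\qquad 40.25\le\gamma_2(t)\le68.$$

Thus $\gamma_2<\gamma_1<3\gamma_2$ with a uniform margin, and the last assertion follows. ∎

*Proof of Theorem 7.1.* Choose $\varepsilon$ and $R$ by Lemma 7.2 with $\Lambda=2\alpha_4$. Enlarge $R$ so that it exceeds $\Delta_{\min}$, $\Delta_1$, and the bound on $\|s_y\|$. The lemma with $s=0$ shows that $\Omega$ contains no stationary point of $\Phi$. We prove by induction that

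$$x^k\in\Omega,\qquad \max\{\Delta_{\min},\Delta_k\}\le\alpha_4|v^k|.$$

This holds for $k=1$. Suppose it holds for $k$. The accepted step satisfies $\|s^k\|\le2\|s^k\|_T\le\Lambda|v^k|$, and $m=H(x^k)+V_ks^k$ satisfies $\|m\|\le\|H(x^k)\|$. So the lemma applies, and $g:=-V_k^Tm$ has $(g_1,g_2)\in\operatorname{int}\mathcal K$.

By the optimality condition for Step 2, $s^k$ maximizes $g^Ts$ over the trust region. As $g\ne0$, we have $\|s^k\|_T=\delta_k$. For $\nu<\infty$, $s^k_v$ is a positive multiple of $(g_1^{1/(\nu-1)},g_2^{1/(\nu-1)})$. For $\nu=\infty$, $s^k_v=(\delta_k,\delta_k)$. In both cases $s_v^k\in\mathcal K\setminus\{0\}$, because $\nu\ge2$.

Hence $v^{k+1}\in\mathcal K$ and $|v^{k+1}|=|v^k|+|s^k_v|$. Since $\Phi$ decreases, $x^{k+1}\in\Omega$. Moreover, $\delta_k\le|s_v^k|+\|s^k_y\|\le|v^{k+1}|$, so $\Delta_{k+1}\le\alpha_4|v^{k+1}|$. This completes the induction.

By (3.1), $\nabla\Phi(x^k)\to0$. The closed set $\Omega$ has no stationary point, so $\{x^k\}$ has no accumulation point. As $y^k$ is bounded, $|v^k|\to\infty$, and $f^Tv^k$ increases to $+\infty$. Finally, $V_y^TH(x^k)\to0$ implies $(H_0')^TH_0(y^k)\to0$. Hence $y^k\to(-10,10)$ and $H(x^k)\to p$. ∎

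*Remark.* The induction uses the acceptance test only to keep $\Phi(x^k)\le\Phi(x^1)$. The iterates of the nonmonotone $l_\infty$ version implemented in [13, section 8] therefore also remain in $\Omega$.

## 8. A line search method.

Fix $\rho>0$, $\beta>2$, $\sigma\in(0,\frac12)$, and a symmetric positive definite matrix $Q$. At a nonstationary point $x^k$, pick $V_k\in\partial_BH(x^k)$ and try to solve $V_kw=-H(x^k)$. Keep the solution $w$ if it exists and satisfies

$$\nabla\Phi(x^k)^Tw\le-\rho\|w\|^\beta. \tag{8.1}$$

Otherwise take $w=-Q^{-1}\nabla\Phi(x^k)$. Put $x^{k+1}=x^k+\tau_kw$, where $\tau_k$ is the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\Phi(x^k+\tau w)\le\Phi(x^k)+\sigma\tau\nabla\Phi(x^k)^Tw$. For $Q=I$, this is the semismooth Newton method of De Luca, Facchinei, and Kanzow [4].

**THEOREM 8.1.** (a) *Under Assumption A and with $Q$ adapted, this method satisfies conclusions (a) and (b) of Theorem 5.2.*

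(b) *With $Q=I$, applied to the LCP of (7.1), it has a nonempty open set of starting points from which $f^Tv^k\to+\infty$ and $H(x^k)\to p\ne0$.*

*Proof.* Suppose that $\Phi(x^k)$ has a positive limit. A Newton direction satisfies $\nabla\Phi(x^k)^Tw=-2\Phi(x^k)$, so (8.1) implies $\|w\|^\beta\le2\Phi(x^1)/\rho$. By (3.3), each Newton step then reduces $\Phi$ by a fixed amount. Hence only finitely many are taken.

For the remaining steps, (3.3) shows that $\tau_k$ is bounded away from zero. Consequently $\nabla\Phi(x^k)\to0$ and $s^k\to0$. With $\lambda_k=1/\tau_k$ and $m^k=H(x^k)$, we have $\lambda_kQs^k=-V_k^Tm^k$ and

$$\lambda_k(s^k)^TQs^k=-\nabla\Phi(x^k)^Ts^k\le\big(\Phi(x^k)-\Phi(x^{k+1})\big)/\sigma.$$

For adapted $Q$, Proposition 5.1 therefore applies, and (a) follows as in the proof of Theorem 5.2.

For (b), take $\Omega$ from Lemma 7.2 with $\Lambda=1$ and $R$ large. At a point of $\Omega$, a Newton direction satisfying (8.1) would have $\|w\|\le R\le|v|$ and $m=0$, contrary to $\|m-p\|\le2\varepsilon$. So the gradient direction is used, and the lemma with $s=0$ puts its $v$-part in $\operatorname{int}\mathcal K$. The iterates thus remain in $\Omega$, where $\Phi$ is bounded away from zero. By the previous paragraph, $\nabla\Phi(x^k)\to0$, and the proof ends like that of Theorem 7.1. ∎

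## 9. Conclusions.

Descent on the unaltered Fischer–Burmeister merit function can solve every solvable monotone LCP and detect infeasibility in the others. For the two methods studied here, it suffices to measure steps in the graph norm. With the customary norms, both methods can fail on a small and otherwise well-behaved linear program.

Our results have three limitations. When $S$ is not a singleton, they give convergence of the distance to $S$, not of the iterates. The rates are asymptotic and imply no polynomial complexity bound. Finally, Assumption A does not cover all nonlinear monotone problems, and we do not know whether a graph norm that varies with the iterate would suffice for them.
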